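# WHEN MUON STOPS BEING GRADIENT DESCENT: A CUBE LAW FOR RARE EXCURSIONS FROM THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under Gaussian gradient noise, Muon's typical fluctuations around a minimizer are those of a slightly noisier SGD. We ask how often it makes a large excursion. Consider Muon with step size $\eta$, noise level $s$, exact polar factors and any fixed momentum. On the regression loss $\|AW-Y\|_F^2$ with $W\in\mathbb R^{m\times n}$, we prove that the stationary probability of excess loss at least $L$ is
$$\exp\Big(-(1+o(1))\,\frac{2L^{3/2}}{3\eta s^2\sqrt\Lambda}\Big),\qquad \Lambda=\sum_{i\le\min(m,n)}\frac1{p_i},$$
where $p_1\le p_2\le\cdots$ are the eigenvalues of $A^\top A$. SGD's exponent is only linear in $L$, so its advantage in the mean reverses in the tail. The same constant governs the time needed to climb to height $L$, and sharper wells hold Muon exponentially longer. On the identity quadratic, the full large deviation rate function is one sixth of the cubed Schatten-3 norm. Neither the Ornstein–Uhlenbeck approximation nor the moment-matched SDE gives the correct order. The proof rests on a trace inequality for nested matrix square roots.

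## 1 INTRODUCTION

Muon moves a weight matrix along the polar factor of its momentum buffer (Jordan et al., 2024). Anonymous (2027) shows that Gaussian noise makes the mean step linear near a minimizer. In the resulting Ornstein–Uhlenbeck (OU) model, Muon's noise floor exceeds that of rate-matched SGD by a factor independent of the curvature. This suggests handing the end of training to SGD.

A noise floor describes a typical iterate. The worst loss of a long run and the time spent in a well depend on atypical ones. *Is Muon still a noisier SGD on these events, and is the comparison still independent of curvature?* Both answers are negative.

**The cost of climbing.** Noise cannot lengthen a Muon step, so a large excursion requires many reversed steps. Cancelling a gradient $G$ has probability about $e^{-\|G\|_F^2/2s^2}$. Reaching distance $x$ takes about $x/\eta$ steps, which suggests an exponent of order $x^3/(\eta s^2)$.

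**The matrix difficulty.** For a scalar without momentum, this is an elementary birth–death calculation. For a matrix, noise can also rotate singular directions, or reverse some while the others descend for free. Unequal curvature couples these moves. We show that on a regression loss no combination of them beats one explicit strategy: cancel the whole gradient, and climb the $\min(m,n)$ flattest directions with staggered starting times.

**Contributions.**

1. We prove that the loss tail is $\exp(-\Theta(L^{3/2}))$ on every positive definite quadratic (Corollary 4.4).
2. We find the rate function on the identity quadratic and show that the moment-matched SDE misses it by an unbounded factor (Section 5).
3. For regression with any shape and positive definite covariance, we determine the tail constant, the climbing time and the gradient spectrum during an excursion (Theorem 7.2). None depends on momentum.
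4. For $\|AWB-Y\|_F^2$ we give explicit upper and lower bounds on the constant (Theorem 7.3).

## 2 RELATED WORK

**Muon under gradient noise.** The model comes from Anonymous (2027). The closest other study is Xie (2026), which includes momentum and compares stationary covariances in a local surrogate. Chen et al. (2026) analyze the mean step under structured noise, and Paquette et al. (2026) analyze high-dimensional risk curves. Long et al. (2026) study escape from saddles. To our knowledge, no earlier work determines Muon's stationary tail or its rate of climbing out of a minimum.

**Large deviations of stochastic algorithms.** Comparing a cheapest path with a subsolution of a Hamilton–Jacobi inequality is classical (Freidlin & Wentzell, 2012), as are exponential drift arguments (Hajek, 1982). Section 4 applies both ideas. Azizian et al. (2024) develop this theory for constant-step SGD. Diffusion approximations are known to misjudge rare events of jump processes (Hänggi et al., 1984). Our main addition is a subsolution that is exact for the loss tail even though gradient and curvature do not commute.

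**Matrix inequalities.** Lemma 5.1 is an elementary relative of the Frobenius bound of Araki & Yamagami (1981) for the matrix absolute value. We know of no precedent for Theorem 6.3. Standard facts on matrix functions and traces are taken from Bhatia (1997).

## 3 PRELIMINARIES

Write $\|\cdot\|$ for the Frobenius or Euclidean norm, $|X|=(X^\top X)^{1/2}$, $\|X\|_{S_3}^3=\operatorname{tr}|X|^3$ and $r=\min(m,n)$. Singular values $\sigma_i$ are listed in decreasing order. The polar factor $\operatorname{msgn}(X)$ replaces each nonzero singular value by one.

Let $E=W-W^\star$. The excess loss is $f(E)=\frac12\langle E,\mathcal HE\rangle$ with $\mathcal H$ positive definite, and its gradient is $G=\mathcal HE$. For $\mu\in[0,1)$, Muon is
$$E_{k+1}=E_k-\eta\operatorname{msgn}(M_k),\qquad M_{k+1}=\mu M_k+(1-\mu)(\mathcal HE_{k+1}+sZ_{k+1}),\tag{1}$$
where the $Z_k$ are independent with i.i.d. $N(0,1)$ entries. The case $\mu=0$ is the model of Anonymous (2027).

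Let $\pi$ be any stationary law of (1). Let $\tau_L$ be the first $k$ with $f(E_k)\ge L$, starting from $E_0=M_0=0$. Put
$$\varepsilon=\eta s^2 .$$
Limits are taken as $(\eta,s)\to(0,0)$ at arbitrary relative rates, with $m,n,\mathcal H,\mu$ and $L>0$ fixed. Constants $c,C>0$ may change between lines and never depend on $\eta$ or $s$.

**Remark 3.1 (Fixed step size and noise).** Dividing $(E,M,\eta,s)$ by $\sqrt L$ preserves (1), sends level $L$ to level $1$, and sends $\varepsilon$ to $\varepsilon/L^{3/2}$. Our limits therefore also give the asymptotics as $L\to\infty$ for *every fixed* $\eta,s>0$.

## 4 NOISE ENERGY AND RARE EXCURSIONS

**Definition 4.1 (Certificate).** A certificate is a continuous function $V\ge0$, homogeneous of degree three, with a field $\xi$ such that for all $E,\Delta,N$,
$$V(E+\Delta)\le V(E)+\langle\xi(E),\Delta\rangle+C\|\Delta\|^2(\|E\|+\|\Delta\|),\tag{2}$$
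$$\langle\xi(E),\operatorname{msgn}(\mathcal HE+N)\rangle\ge-\tfrac12\|N\|^2.\tag{3}$$

Thus, to first order, $V$ grows only as fast as the noise supplies energy. If $V$ is $C^2$, homogeneity gives (2) with $\xi=\nabla V$.

**Proposition 4.2 (Upper bound).** *Stationary laws exist. For each certificate $V$ and $\beta\in(0,1)$ there are $c,C>0$ such that, for all $\eta,s,v>0$,*
$$\pi\big(\beta V+cf^{3/2}\ge v\big)\le\exp\Big(-\frac{v-C(\eta+s)^3}{\varepsilon}\Big).$$

Proof: Appendix A.1.

Given a singular value decomposition $E_*=\sum_{i\le r}e_iu_iv_i^\top$, set $T=\max_ie_i$ and
$$\varphi(t)=\sum_{i\le r}(e_i-T+t)_+\,u_iv_i^\top,\qquad \mathcal J(E_*)=\frac12\int_0^T\|\mathcal H\varphi(t)\|^2dt .$$
If each $u_iv_i^\top$ is an eigenvector of $\mathcal H$ with eigenvalue $\lambda_i$, then
$$\mathcal J(E_*)=\tfrac16\textstyle\sum_i\lambda_i^2e_i^3.\tag{4}$$

**Proposition 4.3 (Lower bound).** *Every open set $\mathcal O\ni E_*$ satisfies $\liminf\varepsilon\log\pi(E\in\mathcal O)\ge-\mathcal J(E_*)$.*

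Proof: Appendix A.2. Taking $V=0$ and using the homogeneity of $\mathcal J$ gives the following.

**Corollary 4.4 (Cube law).** *For every positive definite $\mathcal H$, all limit points of $-\varepsilon\log\pi(f\ge L)$ lie in $[cL^{3/2},CL^{3/2}]$, with $c,C$ independent of $L$.*

## 5 IDENTITY QUADRATIC: THE SCHATTEN-3 LAW

**Lemma 5.1 (Polar energy inequality).** *For all $G,N\in\mathbb R^{m\times n}$,*
$$0\le\|G\|^2-\big\langle|G^\top|G,\operatorname{msgn}(G+N)\big\rangle\le2\|N\|^2 .$$

Proof: Appendix A.3.

Let $f=\frac12\|E\|^2$. The function $V=\frac16\|E\|_{S_3}^3$ is $C^2$ with gradient $\frac12|G^\top|G$. Lemma 5.1 bounds the left side of (3) below by $\frac12\|G\|^2-\|N\|^2$. Nuclear–spectral duality bounds it below by $-\frac12\|G\|^2$. Averaging these bounds proves (3). Since $\mathcal J=V$ by (4), Propositions 4.2 and 4.3 match.

**Theorem 5.2 (Rate function).** *On the identity quadratic, for closed $\mathcal C$ and open $\mathcal O$,*
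$$\limsup\varepsilon\log\pi(E\in\mathcal C)\le-\inf_{\mathcal C}\tfrac16\|E\|_{S_3}^3,\qquad \liminf\varepsilon\log\pi(E\in\mathcal O)\ge-\inf_{\mathcal O}\tfrac16\|E\|_{S_3}^3 .$$

The SDE of Anonymous (2027) has drift $-\mathbb E\operatorname{msgn}(G+sZ)$ and diffusion matrix $\eta\operatorname{Cov}(\operatorname{vec}\operatorname{msgn}(G+sZ))$. Its tail is far too light.

**Proposition 5.3 (Tail of the SDE).** *On the identity quadratic, every stationary law $\tilde\pi$ of this SDE satisfies*
$$\tilde\pi(\|E\|\ge x)\le C\exp\Big(-\frac{cx^5-C(\eta+s)^5}{\eta s^4}\Big).$$

Proof: Appendix A.4.

| Model | $-\log\Pr(\lVert E\rVert\ge x)$ as $x\to\infty$ |
|---|---|
| OU approximation | $\asymp x^2/(\eta s)$ |
| Muon | $\sim x^3/(6\sqrt r\,\eta s^2)$ |
| Moment-matched SDE | $\gtrsim x^5/(\eta s^4)$ |

Table 1: Stationary tails on the identity quadratic.

## 6 A TRACE INEQUALITY FOR NESTED SQUARE ROOTS

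With unequal curvature, $\frac12|G^\top|G$ is in general not a gradient in $E$. We replace $|G^\top|$ by averages of the following block triangular matrices. Let $\Pi_j$ project onto the first $j$ coordinates.

**Definition 6.1 (Nested root).** Partition the row indices of $X$ into intervals. Let $j(i)$ be the last index of the interval containing $i$, and let $S_j=(\Pi_jXX^\top\Pi_j)^{1/2}$. The associated *nested root* of $X$ is the square matrix whose $i$th row is the $i$th row of $S_{j(i)}$.

**Lemma 6.2 (Positivity of nested roots).** *A nested root $D$ of $X$ has $\|D\|=\|X\|$. For every unit vector $w$,*
$$w^\top Dw\ge\frac12w^\top|X^\top|w+\frac1{4\pi}\int_0^\infty u(a)^2da,\qquad u(a)=w^\top X(a^2I+X^\top X)^{-1}X^\top w .$$

Proof: Appendix A.5.

Let $d(\Gamma)$ be the Frobenius distance from a square matrix $\Gamma$ to the symmetric positive semidefinite cone.

**Theorem 6.3 (Trace inequality).** *Let $D$ be a nested root of a square matrix $\Gamma$. Let $D_0\succeq0$ be symmetric with $\|D_0\|\le\|\Gamma\|$. Then*
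$$\operatorname{tr}\big[(\tfrac34D+\tfrac14D_0)\Gamma\big]\ge-d(\Gamma)^2 .$$

Proof: Appendix A.6. Equality holds at $\Gamma=-I$, $D_0=I$. In the proof, $D$ controls the positive eigenvalues of the symmetric part of $\Gamma$, while $D_0$ controls its skew part.

## 7 MATRIX QUADRATIC: EXACT TAIL AND COMPARISON WITH SGD

For $\|AWB-Y\|_F^2$ we have $\mathcal HE=2PEQ$, where $P=A^\top A$ and $Q=BB^\top$. Assume both are positive definite. By orthogonal invariance we may take them diagonal, with nondecreasing entries $p_i$ and $q_i$. Define
$$\Lambda=\sum_{i\le r}\frac1{p_iq_i},\qquad \mathcal I(L)=\frac{2L^{3/2}}{3\sqrt\Lambda}.$$

First consider regression, $Q=I$. Put $H=2P$, $\lambda_i=2p_i$, $\lambda_{m+1}=\infty$, and
$$V_1(E)=\frac16\sum_{j=1}^m\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big)\|\Pi_jHE\|_{S_3}^3,\qquad V_0(E)=\frac16\sum_{i\le r}\sqrt{\lambda_i}\;\sigma_i(H^{1/2}E)^3 .$$

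**Proposition 7.1 (An optimal certificate).** *If $Q=I$, then $V=\frac34V_1+\frac14V_0$ is a certificate, and $V_0,V_1\ge\mathcal I(f)$. If $V_1=\mathcal I(f)$, then all $r$ singular values of $G$ equal $2\sqrt{f/\Lambda}$.*

Proof: Appendix A.7.

**Theorem 7.2 (Exact law of excursions).** *Let $Q=I$. For all $m,n$, all $P\succ0$ and all $\mu\in[0,1)$:*

*(a) $\eta s^2\log\pi(f\ge L)\to-\mathcal I(L)$.*

*(b) $\eta s^2\log\tau_L\to\mathcal I(L)$ in probability.*

*(c) Under $\pi(\,\cdot\mid f\ge L)$, all $r$ singular values of the gradient converge in probability to $2\sqrt{L/\Lambda}$.*

Proof: Appendix A.8. Transposition gives the case $P=I$.

**Theorem 7.3 (Two-sided curvature).** *For arbitrary $P,Q\succ0$, all limit points of $-\eta s^2\log\pi(f\ge L)$ lie in*
$$\Big[\frac{L^{3/2}}{3\sqrt{\bar\Lambda}},\ \frac{2L^{3/2}}{3\sqrt\Lambda}\Big],\qquad\bar\Lambda=\min\Big\{\sum_{i\le r}\frac1{p_iq_1},\ \sum_{i\le r}\frac1{p_1q_i}\Big\}.$$

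Proof: Appendix A.9. The endpoints differ by a factor of at most $2\sqrt{\min(p_r/p_1,\,q_r/q_1)}$, in any dimension.

**Remark 7.4 (The comparison with SGD reverses).** Stable SGD with step $\eta'$ has independent Gaussian stationary modes. A mode of curvature $\lambda$ has variance $\eta's^2/(\lambda(2-\eta'\lambda))$. Hence, as $L\to\infty$,
$$-\log\pi_{\rm SGD}(f\ge L)\sim\frac{(2-\eta'\lambda_{\max})L}{\eta's^2}.$$
For any two fixed learning rates, Muon therefore has the smaller loss at all sufficiently high quantiles. Theorem 7.2(b) and Remark 3.1 also determine its worst loss over a long regression run:
$$\frac{\max_{k\le t}f(E_k)}{(\log t)^{2/3}}\longrightarrow\Big(\tfrac32\eta s^2\sqrt\Lambda\Big)^{2/3}\quad\text{in probability as }t\to\infty .$$

**Remark 7.5 (Sharp wells hold Muon longer).** The time $\tau_L$ depends only on the loss inside $\{f<L\}$. Part (b) thus applies to any loss that agrees with the regression quadratic there. At fixed height, multiplying the curvature by $\kappa$ multiplies Muon's exponent by $\sqrt\kappa$. SGD's small-step exponent $2L/(\eta's^2)$ is unchanged. For example, a well with half the height and more than eight times the curvature takes Muon exponentially longer to climb.

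## 8 LIMITATIONS AND DISCUSSION

The exact constant is proved when one Kronecker factor is scalar. We do not know whether the upper endpoint in Theorem 7.3 is always attained.

The results concern logarithms of probabilities at fixed dimension. They describe excursions whose gradients exceed the noise scale, and they are consistent with OU behavior inside that scale. We do not locate the crossover.

We assume exact polar factors and additive isotropic Gaussian noise. Noise that depends on curvature can change which wells are favored, as it does for SGD (Xie et al., 2021). We ran no experiments and make no claim about loss spikes in neural-network training.

## 9 CONCLUSION

Muon's resemblance to SGD near an optimum does not extend to rare events. Its tail exponent is cubic in distance. On regression losses, the exact coefficient is set by the sum of the $r$ largest inverse curvatures. Switching to SGD can lower the mean loss, but it makes sufficiently large excursions more likely.

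## REFERENCES

Anonymous. When Muon becomes gradient descent: Finite-time flows and noise smoothing near the optimum. Submitted to ICLR, 2027.

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81, 1981.

W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In *ICML*, 2024.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

X. Chen, B. Li, L. Wang, and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

P. Hänggi, H. Grabert, P. Talkner, and H. Thomas. Bistable systems: Master equation versus Fokker–Planck modeling. *Physical Review A*, 29, 1984.

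K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

Y. Long, Y. Gu, and Z. Xie. Dimension-free saddle-point escape in Muon. arXiv:2605.09331, 2026.

E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

Z. Xie, I. Sato, and M. Sugiyama. A diffusion theory for deep learning dynamics: Stochastic gradient descent exponentially favors flat minima. In *ICLR*, 2021.

## A PROOFS

We use two standard facts.

- A $C^2$ scalar function induces a $C^2$ map on symmetric matrices. Applying this to $|x|^3$ and $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ shows that $X\mapsto|X|^3$ is $C^2$.
- For symmetric $X,X'$, the trace $\operatorname{tr}(XX')$ is at least the sum of the products of their eigenvalues taken in opposite orders. We call this *trace rearrangement*.

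### A.1 Proof of Proposition 4.2 (upper bound)

Put $N=M-G$ and $O=\operatorname{msgn}(M)$. Write $E^+,N^+$ for the values after one step. We have
$$\langle G,O\rangle=\|M\|_*-\langle N,O\rangle\ge\|G\|_*-2\|N\|_* .$$
The function $f^{3/2}$ is $C^2$ with gradient $\frac32f^{1/2}G$, so Young's inequality gives
$$-\langle\nabla f^{3/2},O\rangle\le-c\|E\|^2+C\|N\|^2 .$$

Fix $\beta'\in(\beta,1)$, and let $U_0=\beta V+c_0f^{3/2}$ with $c_0>0$ small. Apply (2) and (3), and absorb the remainder $C\eta^2(\|E\|+\eta)$ by Young's inequality. This yields
$$U_0(E^+)-U_0(E)\le\eta\big[(\tfrac{\beta'}2-c)\|N\|^2-c\|E\|^2+C\eta^2\big].$$
By (1), $N^+=\mu(N+\eta\mathcal HO)+(1-\mu)sZ$. Convexity gives
$$\|N^+\|^2\le\mu\|N+\eta\mathcal HO\|^2+(1-\mu)s^2\|Z\|^2 .$$
Hence $U=U_0+\frac{\beta'\eta}{2(1-\mu)}\|N\|^2$ satisfies
$$U^+-U\le\eta\big[\tfrac{\beta'}2s^2\|Z\|^2-c(\|E\|^2+\|N\|^2)+C\eta^2\big].$$

Let $\Phi=e^{U/\varepsilon}$. Since $\mathbb Ee^{\beta'\|Z\|^2/2}=(1-\beta')^{-mn/2}$, we have $\mathbb E\Phi^+\le\Phi/2$ whenever $\|E\|+\|N\|\ge C(\eta+s)$. Elsewhere $U\le C(\eta+s)^3$. As $(\eta+s)^3\ge\varepsilon$, this gives $\mathbb E\Phi^+\le e^{C(\eta+s)^3/\varepsilon}$ there. Iterating,
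$$\mathbb E\,\Phi(E_k,M_k)\le2^{-k}\Phi(E_0,M_0)+e^{C(\eta+s)^3/\varepsilon}.\tag{5}$$

The chain $(E_k,M_{k-1})$ is Feller, because the next buffer has a Gaussian density and $\operatorname{msgn}$ is continuous almost everywhere. It is tight by (5), so the Krylov–Bogolyubov theorem gives a stationary law.

For any stationary $\pi$ and $b>0$, Jensen's inequality and (5) give
$$\int\min(\Phi,b)\,d\pi\le\int\min\big(2^{-k}\Phi+e^{C(\eta+s)^3/\varepsilon},\,b\big)\,d\pi .$$
Let $k\to\infty$, then $b\to\infty$, and apply Markov's inequality. ∎

We record two further consequences. Let $\mathcal B=\{U\le C_1(\eta+s)^3\}$ with $C_1$ large. Then $\pi(\mathcal B)\ge\frac12$. Also, a chain started with $U\le b$ lies in $\mathcal B$ at time $\lceil2b/\varepsilon\rceil$ with probability at least $\frac12$.

### A.2 Proof of Proposition 4.3 (lower bound)

Let $\ell=\lfloor T/\eta\rfloor$. Since $\pi(\mathcal B)\ge\frac12$, it suffices to prove
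$$\liminf\ \varepsilon\log\inf_{(E_0,M_0)\in\mathcal B}\Pr(E_\ell\in\mathcal O)\ge-\mathcal J(E_*).\tag{6}$$
Uniformly on $\mathcal B$, we have $\|E_0\|=o(1)$ and $\eta\|M_0\|^2=o(1)$.

Each coordinate of $\varphi$ is 1-Lipschitz. Choosing signs greedily therefore gives matrices $O_k=\sum_{i\le r}\pm u_iv_i^\top$ with
$$\Big\|\varphi(k\eta)+\eta\sum_{j<k}O_j\Big\|\le\sqrt r\,\eta\qquad(k\le\ell).$$
Fix a small $\delta\in(0,1)$. For $1\le k<\ell$ define the event $\mathcal A_k=\{\|M_k-\delta O_k\|\le\delta^2\}$. On it, $M_k$ has full rank, and $\operatorname{msgn}(M_k)$ is a nearest matrix to $M_k/\delta$ among those with $r$ unit singular values. Thus $\|\operatorname{msgn}(M_k)-O_k\|\le2\delta$. On $\mathcal A_1\cap\dots\cap\mathcal A_{k-1}$ it follows that
$$\|E_k-\varphi(k\eta)\|\le2T\delta+o(1).$$
For small $\delta$, all the events together therefore imply $E_\ell\in\mathcal O$.

Condition on a past in which the earlier events occurred. Then $\mathcal A_k$ asks $sZ_k$ to lie in a ball of radius at least $\delta^2$, centered at
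$$z_k=-\mathcal HE_k+\frac{\delta O_k-\mu M_{k-1}}{1-\mu}.$$
For $k\ge2$ we have $\|z_k\|\le\|\mathcal H\varphi(k\eta)\|+C\delta+o(1)$, and $\eta\|z_1\|^2=o(1)$. By a Gaussian shift and Jensen's inequality, the conditional probability is at least
$$e^{-\|z_k\|^2/2s^2}\Pr(s\|Z\|\le\delta^2)\ge\tfrac12e^{-\|z_k\|^2/2s^2}$$
for small $s$. Multiplying these bounds gives a Riemann sum, and
$$\varepsilon\log\Pr\Big(\bigcap_k\mathcal A_k\Big)\ge-\mathcal J(E_*)-C\delta-o(1).$$
Letting $\delta\to0$ proves (6). ∎

### A.3 Proof of Lemma 5.1 (polar energy inequality)

**Reduction to a square matrix.** Pad $G$ and $N$ with zeros to make them square, and let $M=G+N$. Complete the polar factor on $\ker M$ with two opposite signs. This gives $\operatorname{msgn}(M)=\frac12(O_++O_-)$, where $O_\pm$ are orthogonal and $MO_\pm^\top=|M^\top|$. An inequality linear in $\operatorname{msgn}(M)$ can therefore be checked for each $O\in\{O_+,O_-\}$.

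Put $\Gamma=GO^\top$. Since $\Gamma+NO^\top\succeq0$,
$$d(\Gamma)\le\|N\|,\qquad\Gamma\Gamma^\top=GG^\top,\qquad\langle DG,O\rangle=\operatorname{tr}(D\Gamma),\qquad\langle GD,O\rangle=\operatorname{tr}(ODO^\top\Gamma)\tag{7}$$
for every square $D$.

**Spectral identities.** For any square $\Gamma$, write $\Gamma=\Sigma+K$ with $\Sigma$ symmetric and $K$ skew. Let $w_j$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\theta_j$. The nearest positive semidefinite matrix to $\Gamma$ is the positive part of $\Sigma$, so
$$d(\Gamma)^2=\|\Gamma\|^2-\sum_{\theta_j>0}\theta_j^2.\tag{8}$$
Define
$$x_j=w_j^\top|\Gamma^\top|w_j,\qquad y_j=w_j^\top|\Gamma|w_j,\qquad\rho_j=\sqrt{\theta_j^2+\|Kw_j\|^2}.$$
Because $Kw_j\perp w_j$, we have $\|\Gamma w_j\|=\|\Gamma^\top w_j\|=\rho_j$. Moreover,
$$0\le x_j,y_j\le\rho_j,\qquad x_jy_j\ge\theta_j^2,\qquad\sum_j\theta_jx_j=\sum_j\theta_jy_j=\operatorname{tr}(|\Gamma^\top|\Gamma).\tag{9}$$
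The first two statements are Cauchy–Schwarz, the second after expanding $\theta_j=w_j^\top\Gamma w_j$ in the singular value decomposition. The third follows from $|\Gamma^\top|\Gamma=\Gamma|\Gamma|$. In particular, $x_j+y_j\ge2|\theta_j|$.

**The inequality.** By (9),
$$2\operatorname{tr}(|\Gamma^\top|\Gamma)+2\|\Gamma\|^2=\sum_j\big[\theta_j(x_j+y_j)+2\rho_j^2\big]\ge4\sum_{\theta_j>0}\theta_j^2 .$$
With (8), this becomes
$$\tfrac12\big\||\Gamma^\top|-\Gamma\big\|^2=\|\Gamma\|^2-\operatorname{tr}(|\Gamma^\top|\Gamma)\le2d(\Gamma)^2.\tag{10}$$
Both bounds of the lemma now follow from (7). ∎

### A.4 Proof of Proposition 5.3 (tail of the SDE)

Let $\mathcal L$ be the generator, $V=\frac16\|E\|_{S_3}^3$ and $\zeta=\langle\nabla V,\operatorname{msgn}(E+sZ)\rangle$. Lemma 5.1 gives $0\le\frac12\|E\|^2-\zeta\le s^2\|Z\|^2$. Therefore
$$\operatorname{Var}\zeta\le Cs^4,\qquad\mathcal LV\le-\tfrac12\|E\|^2+mns^2+C\eta\|E\| .$$
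Set $v_0=(\eta+s)^3$, $y=V+v_0$, $\alpha=c_1/(\eta s^4)$ and $\Phi=e^{\alpha y^{5/3}}$. Then
$$\mathcal L\Phi=\tfrac53\alpha y^{2/3}\Phi\Big[\mathcal LV+\frac\eta2\operatorname{Var}\zeta\,\Big(\tfrac53\alpha y^{2/3}+\frac2{3y}\Big)\Big].$$
For small $c_1$, the bracket is at most $-cy^{2/3}+Cv_0^{2/3}$. Hence $\mathcal L\Phi\le\alpha v_0^{4/3}(b-\Phi)$ with $b=Ce^{C\alpha v_0^{5/3}}$.

Itô's formula, localization and Fatou's lemma give $\mathbb E\Phi(E_t)\le e^{-\alpha v_0^{4/3}t}\Phi(E_0)+b$. The truncation used in A.1 gives $\int\Phi\,d\tilde\pi\le b$. Markov's inequality completes the proof. ∎

### A.5 Proof of Lemma 6.2 (positivity of nested roots)

Row $i$ of $D$ has squared norm $(S_{j(i)}^2)_{ii}=(XX^\top)_{ii}$. Thus $\|D\|=\|X\|$.

For $a>0$, take the Cholesky factorization $a^2I+XX^\top=R_aR_a^\top$ with $R_a$ lower triangular. Put $T_a=aR_a^{-1}$. Then $T_a$ is lower triangular and
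$$T_a^\top T_a=a^2(a^2I+XX^\top)^{-1}.$$
So $T_a$ is a contraction, and $\|T_aw\|^2=1-u(a)$.

Cholesky factorization and triangular inversion both commute with taking leading principal blocks. The identity $x=\frac2\pi\int_0^\infty\frac{x^2}{a^2+x^2}\,da$ for $x\ge0$ therefore gives
$$S_j=\frac2\pi\int_0^\infty\big(\Pi_j-T_a^\top\Pi_jT_a\big)\,da .$$
Let $\bar T_a$ be the block diagonal part of $T_a$ for the given partition. It is also a contraction. By triangularity, column $i$ of $\Pi_{j(i)}T_a$ equals column $i$ of $\bar T_a$. Hence
$$D=\frac2\pi\int_0^\infty\big(I-\bar T_a^\top T_a\big)\,da .$$
Finally,
$$w^\top(I-\bar T_a^\top T_a)w\ge1-\sqrt{1-u(a)}\ge\tfrac12u(a)+\tfrac18u(a)^2,$$
and $\frac2\pi\int_0^\infty u(a)\,da=w^\top|X^\top|w$. ∎

### A.6 Proof of Theorem 6.3 (trace inequality)

Use the notation of A.3. Since $\|D\|,\|D_0\|\le\|\Gamma\|$, expanding the squares and using (8) shows that it suffices to prove
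$$\mathcal Q:=\tfrac34\|D^\top+\Gamma\|^2+\tfrac14\|D_0+\Gamma\|^2\ge2\sum_{\theta_j>0}\theta_j^2.\tag{11}$$

Let $h_j=w_j^\top Dw_j$. Keeping only diagonal entries in the basis $(w_j)$ gives
$$\|D^\top+\Gamma\|^2\ge\sum_{\theta_j>0}(\theta_j+h_j)^2 .$$
As $D_0$ is symmetric and positive semidefinite,
$$\|D_0+\Gamma\|^2=\|D_0+\Sigma\|^2+\|K\|^2\ge\sum_{\theta_j>0}\rho_j^2+\sum_{\theta_j\le0}(\rho_j^2-\theta_j^2).$$
Add $\frac14\sum_j\theta_j(y_j-x_j)$, which is zero by (9). We obtain
$$\mathcal Q\ge\sum_{\theta_j>0}\Big[\tfrac34(\theta_j+h_j)^2+\tfrac14\rho_j^2+\tfrac14\theta_j(y_j-x_j)\Big]+\frac14\sum_{\theta_j\le0}\Big[\rho_j^2-\theta_j^2-|\theta_j|(y_j-x_j)\Big].$$
We bound each bracket separately and drop the index.

**Case $\theta\le0$.** By (9), $y-x=2y-(x+y)\le2(\rho-|\theta|)$. The bracket is thus at least $(\rho-|\theta|)^2\ge0$.

**Case $\theta>0$.** Apply Lemma 6.2 with $X=\Gamma$. Cauchy–Schwarz gives
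$$\theta^2=\langle\Gamma^\top w,w\rangle^2\le u(a)\cdot w^\top(a^2I+\Gamma^\top\Gamma)w=u(a)(a^2+\rho^2).$$
Since $\int_0^\infty(a^2+\rho^2)^{-2}da=\pi/(4\rho^3)$, the lemma yields
$$h\ge\frac x2+\frac{\theta^4}{16\rho^3}.$$
By homogeneity take $\theta=1$. Using $(1+h)^2\ge\frac34+3h$, the bracket is at least
$$\frac9{16}+\frac78x+\frac14y+\frac{\rho^2}4+\frac9{64\rho^3}.$$
Apply the arithmetic–geometric mean inequality to four copies of $\rho^2/16$ and one copy of $9/(64\rho^3)$:
$$\frac{\rho^2}4+\frac9{64\rho^3}\ge5\Big(\frac9{2^{22}}\Big)^{1/5}\rho\ge\frac7{20}\rho\ge\frac7{20}y .$$
The middle step holds because $9/2^{22}>2\cdot10^{-6}>0.07^5$. As $xy\ge1$, the bracket is at least
$$\frac9{16}+\frac78x+\frac35y\ge\frac9{16}+\sqrt{\frac{21}{10}}>2,$$
where we used $(23/16)^2<21/10$. This proves (11). ∎

### A.7 Proof of Proposition 7.1 (an optimal certificate)

Write $\delta_j=\lambda_j^{-1}-\lambda_{j+1}^{-1}\ge0$ and $R=H^{1/2}E$.

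**The field of $V_1$.** This function is $C^2$. With $S_j=(\Pi_jGG^\top\Pi_j)^{1/2}$,
$$\nabla V_1=\tfrac12D_1G,\qquad D_1=\sum_j\delta_jHS_j .$$
Row $i$ of $D_1$ is the sum, over $j\ge i$, of row $i$ of $S_j$ with weight $\lambda_i\delta_j$.

Form a random partition by cutting after each index $j$, independently, with probability $1-\lambda_j/\lambda_{j+1}$. For $j\ge i$,
$$\Pr(j(i)=j)=\frac{\lambda_i}{\lambda_j}\Big(1-\frac{\lambda_j}{\lambda_{j+1}}\Big)=\lambda_i\delta_j .$$
Thus $D_1$ is a convex combination of nested roots of $G$.

**The field of $V_0$.** Fix $E$. Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $|R|$, ordered by decreasing eigenvalue. Set
$$\Omega=\sum_{i\le n}\sqrt{\lambda_{\min(i,m)}}\;v_iv_i^\top .$$
Trace rearrangement gives $V_0(E')\le\frac16\operatorname{tr}(\Omega|H^{1/2}E'|^3)$ for every $E'$, with equality at $E'=E$. The right side is $C^2$, and its Hessian is bounded by $C\|E'\|$ uniformly over such $\Omega$. Since $\Omega$ commutes with $|R|$, its gradient at $E$ is $\frac12GD'$, where $D'=\Omega|R|\succeq0$. So $V_0$ satisfies (2) with this field. Trace rearrangement also gives
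$$\|D'\|^2=\sum_{i\le r}\lambda_i\sigma_i(R)^2\le\operatorname{tr}(HRR^\top)=\|G\|^2 .$$

**Condition (3).** The field of $V$ is $\xi=\frac12(\frac34D_1G+\frac14GD')$. Use the reduction in A.3, placing any added zero rows in a final interval of their own. Nested roots depend only on $GG^\top=\Gamma\Gamma^\top$, so the padded $D_1$ is a convex combination of nested roots of $\Gamma$. Apply Theorem 6.3 to each, with $D_0=OD'O^\top$. By (7),
$$\langle\xi,O\rangle\ge-\tfrac12d(\Gamma)^2\ge-\tfrac12\|N\|^2 .$$

**Comparison with the loss.** We have $\sum_{i\le r}\lambda_i^{-1}=\Lambda/2$. Hölder's inequality gives
$$2f=\sum_{i\le r}\sigma_i(R)^2\le(6V_0)^{2/3}(\Lambda/2)^{1/3}.$$
Since also $\sum_j\delta_j\min(j,n)=\Lambda/2$, it gives
$$2f=\sum_j\delta_j\sum_{i\le\min(j,n)}\sigma_i(\Pi_jG)^2\le(6V_1)^{2/3}(\Lambda/2)^{1/3}.$$
These inequalities are $V_0\ge\mathcal I(f)$ and $V_1\ge\mathcal I(f)$. Equality in the second forces every singular value with positive weight to equal $2\sqrt{f/\Lambda}$. As $\delta_m>0$, this includes the $r$ singular values of $G$. ∎

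### A.8 Proof of Theorem 7.2 (exact law of excursions)

**(a)** On $\{f\ge L\}$ we have $V\ge\mathcal I(L)$. Proposition 4.2 with $\beta\uparrow1$ gives the upper bound on the probability.

For the lower bound, let $E_*$ be rectangular diagonal with entries $\gamma/\lambda_i$ for $i\le r$. By (4),
$$f(E_*)=\gamma^2\Lambda/4,\qquad\mathcal J(E_*)=\gamma^3\Lambda/12.\tag{12}$$
Apply Proposition 4.3 to $\mathcal O=\{f>L\}$ and let $\gamma\downarrow2\sqrt{L/\Lambda}$.

**(b)** Write $\mathcal I=\mathcal I(L)$ and fix $\delta>0$. By (5), $\Pr(f(E_k)\ge L)\le e^{-(\beta\mathcal I-o(1))/\varepsilon}$ uniformly in $k$. With $\beta$ near one, a union bound gives $\Pr(\tau_L\le e^{(\mathcal I-\delta)/\varepsilon})\to0$.

For the other direction, put $t=e^{(\mathcal I+\delta)/\varepsilon}$ and $b=\mathcal I+2\delta$. By (5) and a union bound, $U\le b$ up to time $t$ with probability tending to one.

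Divide time into rounds of $\lceil2b/\varepsilon\rceil+\ell=O(1/\varepsilon)$ steps. Here $\ell$ is as in (6), for the point (12) with $\gamma$ slightly above $2\sqrt{L/\Lambda}$. By the last paragraph of A.1 and (6), a round that starts with $U\le b$ ends in $\{f>L\}$ with conditional probability at least $e^{-(\mathcal I+\delta/2)/\varepsilon}$. Hence
$$\Pr(\tau_L>t)\le o(1)+\exp\big(-c\,\varepsilon\,e^{\delta/2\varepsilon}\big)\to0 .$$

**(c)** Let $\mathcal C$ be the closed set on which $f\ge L$ and some singular value of $G$ differs from $2\sqrt{L/\Lambda}$ by at least $\delta$. The function $V$ is continuous and coercive, so it attains its minimum on $\mathcal C$. By Proposition 7.1 this minimum exceeds $\mathcal I(L)$. Proposition 4.2 and part (a) give $\pi(\mathcal C)/\pi(f\ge L)\to0$. ∎

### A.9 Proof of Theorem 7.3 (two-sided curvature)

Equation (12) remains valid with $\lambda_i=2p_iq_i$. Proposition 4.3 then gives the upper endpoint.

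For the lower endpoint, transpose if necessary so that $\bar\Lambda=\sum_{i\le r}(p_iq_1)^{-1}$. Move a scalar from $Q$ to $P$ so that $q_1=1$. Define $V_1$ from $H=2P$ as before, and put
$$V(E)=\tfrac12V_1(EQ^{1/2}).$$
Proposition 7.1 gives $V\ge f^{3/2}/(3\sqrt{\bar\Lambda})$. By A.7, $\nabla V=\frac14\hat DG$, where $\hat D$ is a convex combination of nested roots of $GQ^{-1/2}$.

Let $\hat S=(GQ^{-1}G^\top)^{1/2}$. Since $Q\succeq I$ and the square root is operator monotone, $\hat S\preceq|G^\top|$. Lemma 6.2 gives $\hat D+\hat D^\top\succeq\hat S$ and $\|\hat D\|\le\|\hat S\|$. After the reduction in A.3, equations (7) and (10) yield
$$\operatorname{tr}(\hat D\Gamma)\ge\operatorname{tr}(\hat D|\Gamma^\top|)-\|\hat D\|\,\big\||\Gamma^\top|-\Gamma\big\|\ge\tfrac12\|\hat S\|^2-2\|\hat S\|\|N\|\ge-2\|N\|^2 .$$
Thus $V$ satisfies (3). It is $C^2$ and homogeneous of degree three, so it is a certificate. Proposition 4.2 with $\beta\uparrow1$ completes the proof. ∎
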